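# A Short Proof of the Dynamic Regret Bound for Gradient-Free Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Hu bounded the dynamic regret of a gradient-free projected method over a directed network in terms of the minimizer path length, the step-size and the smoothing parameter. This note proves their theorem from one scalar recursion and one projection inequality. The resulting bound omits five of their nine terms, including all those that blow up as the smoothing parameter vanishes. The tuned regret improves from $\mathcal O(\omega_T^{1/3}T^{2/3})$ to $\mathcal O(\sqrt{(1+\omega_T)T})$. We also show that their condition on the surplus parameter can never be met, and we prove the bound for every sufficiently small value of that parameter.

## I. Introduction

In distributed online optimization, a network of agents tracks the minimizer of a sum of private, time-varying costs. Pang and Hu [1] treat the case where the links are directed, the decisions are constrained, and only function values can be observed. Their main result, [1, Theorem 1], is a dynamic regret bound for an online gradient-free distributed projected gradient descent (DPGD) method. Its proof uses three summed moment estimates for a perturbation term, two consensus estimates, a five-way splitting of an inner product, and the Lipschitz constant of a smoothed gradient. Most of this work can be avoided.

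*Related Works:* The method combines the surplus consensus of Cai and Ishii [2] with the Gaussian oracle of Nesterov and Spokoiny [3]. Apart from [1], the closest analyses are those of Xi and Khan [4] and of Xin, Xi and Khan [5], for a fixed cost and exact subgradients. From them we take the perturbed linear form of the iteration, its unrolling, and the use of convexity at each agent's own iterate. Telescoping a squared distance to a moving comparator is due to Zinkevich [6]. Xiong *et al.* [7] report a regret of order $(1+\omega_T)\sqrt T$ for a different gradient-free method on digraphs. For a single learner with two-point feedback, Zhao *et al.* [8] show that $\sqrt{(1+\omega_T)T}$ is the optimal order against arbitrary comparators of path length $\omega_T$.

*Contributions:* 1) We prove [1, Theorem 1] directly, with its constants. The first simplification is to expand the projection step around the point an agent holds after communicating and before querying. That point does not depend on the current random direction, so only one inner product needs estimating. The second is to dominate all network errors by one scalar sequence, whose root mean square is at most a multiple of the step-size plus a summable remainder. 2) The bound is smaller than the original and needs no monotonicity of the smoothing parameters. 3) The condition on the surplus parameter in [1] turns out to be unsatisfiable (Remark 1). Our proof does not use this fact. The Appendix, which is not needed to recover the result of [1], establishes the same scalar recursion on a nonempty parameter range.

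*Notations:* The Euclidean norm is $\|\cdot\|$, the projection onto $\Omega$ is $\Pi_\Omega$, and $\mathbf 1\in\mathbb R^N$ is the all-ones vector. For a real random variable $X$, put $\|X\|_{L^2}=\sqrt{\mathbf E[X^2]}$. Sums over $j$ run from $1$ to $N$.

## II. Problem Formulation and Preliminaries

### A. Problem Definition

The agents $\mathcal V=\{1,\dots,N\}$ are the vertices of a digraph $\mathcal G$ with all self-loops. At time $t\ge0$, agent $j$ has a deterministic cost $f^t_j:\mathbb R^p\to\mathbb R$. Let $x^\star_t$ minimize $f^t=\sum_jf^t_j$ over $\Omega\subset\mathbb R^p$. If agent $i$ plays $x^i_t\in\Omega$, its dynamic regret and the minimizer path length are
$$
\mathbf R_i(T)=\sum_{t=0}^T\big(f^t(x^i_t)-f^t(x^\star_t)\big),\qquad \omega_T=\sum_{t=0}^Td_t,\qquad d_t=\|x^\star_{t+1}-x^\star_t\|.
$$
The following two assumptions, taken from [1], are in force throughout.

**Assumption 1.** Every $f^t_j$ is convex and $\hat D$-Lipschitz on $\mathbb R^p$, and $\Omega$ is a nonempty compact convex set. We write $\rho=\max_{x\in\Omega}\|x\|$.

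**Assumption 2.** Every vertex of $\mathcal G$ can be reached from every other.

### B. Preliminaries

Given deterministic smoothing parameters $\mu^j_t>0$ and independent standard Gaussian vectors $\xi^j_t\in\mathbb R^p$, agent $j$ computes
$$
g^j_t=\frac{f^t_j(x^j_t+\mu^j_t\xi^j_t)-f^t_j(x^j_t)}{\mu^j_t}\,\xi^j_t .
$$
The decision $x^j_t$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ of the directions drawn before time $t$. Put $\hat\mu_t=\max_j\mu^j_t$ and $G=(p+1)\hat D$. The next lemma rests on the smoothing argument of [3].

**Lemma 1.** We have $\mathbf E[\|g^j_t\|^2]\le G^2$. For bounded $\mathcal F_t$-measurable points $z$ and $w$,
$$
\mathbf E[\langle g^j_t,z-w\rangle\mid\mathcal F_t]\le f^t_j(z)-f^t_j(x^j_t)+\hat D\|x^j_t-w\|+\sqrt p\hat D\hat\mu_t .
$$

*Proof:* Drop the indices. The first claim follows from $\|g\|\le\hat D\|\xi\|^2$ and $\mathbf E\|\xi\|^4=p(p+2)$. The function $F=\mathbf E[f(\cdot+\mu\xi)]$ is convex and $\hat D$-Lipschitz. Jensen's inequality and $\mathbf E\|\xi\|\le\sqrt p$ give $f\le F\le f+\sqrt p\hat D\mu$. Differentiating the Gaussian density and using $\mathbf E[\xi]=0$ gives $\mathbf E[g\mid\mathcal F_t]=\nabla F(x)$. Finally, $\langle\nabla F(x),z-w\rangle\le F(z)-F(x)+\hat D\|x-w\|$. $\square$

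## III. Online Gradient-Free DPGD

Let $\mathbf W_r$ be row-stochastic and $\mathbf W_c$ column-stochastic, with $(j,k)$ entries positive exactly when $k$ sends to $j$. Fix a surplus parameter $\delta>0$ and non-increasing step-sizes $\gamma_t>0$. From fixed points $x^j_0\in\Omega$ and $y^j_0\in\mathbb R^p$, the method of [1] iterates
$$
\begin{aligned}
w^j_t&=\sum_{k=1}^N[\mathbf W_r]_{jk}x^k_t+\delta y^j_t,\\
x^j_{t+1}&=\Pi_\Omega[w^j_t-\gamma_tg^j_t],\\
y^j_{t+1}&=\sum_{k=1}^N[\mathbf W_c]_{jk}y^k_t+x^j_t-w^j_t .
\end{aligned}\tag{1}
$$

## IV. Performance Analysis via Dynamic Regret

Let $\phi_t$ be the matrix with rows $x^1_t,\dots,x^N_t,y^1_t,\dots,y^N_t$. Let $\theta_t$ have the rows $\theta^j_t=x^j_{t+1}-w^j_t$, followed by $N$ zero rows. Put
$$
\mathbf W=\begin{bmatrix}\mathbf W_r&\delta I\\ I-\mathbf W_r&\mathbf W_c-\delta I\end{bmatrix},\qquad
\mathbf P=\frac1N\begin{bmatrix}\mathbf 1\mathbf 1^\top&\mathbf 1\mathbf 1^\top\\0&0\end{bmatrix},\qquad
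\bar\phi_t=\frac1N\sum_j(x^j_t+y^j_t).
$$
By (1), and because the columns of $\mathbf W$ sum to one,
$$
\phi_{t+1}=\mathbf W\phi_t+\theta_t,\qquad \mathbf P\mathbf W=\mathbf P,\qquad \bar\phi_{t+1}=\frac1N\sum_j(\bar\phi_t+\theta^j_t).\tag{2}
$$
We measure disagreement, perturbation and input by
$$
e_t=\max_j\max\{\|x^j_t-\bar\phi_t\|,\|w^j_t-\bar\phi_t\|\},\qquad \Theta_t=\sum_j\|\theta^j_t\|,\qquad \Gamma_t=\gamma_t\sum_j\|g^j_t\| .
$$
Since $w^j_t-\delta y^j_t\in\Omega$, we have $\|\Pi_\Omega[w^j_t]-w^j_t\|\le\delta\|y^j_t\|$. As $\Pi_\Omega$ is non-expansive, it follows that
$$
\Theta_t\le\Gamma_t+\delta\sum_j\|y^j_t\|.\tag{3}
$$

The hypothesis of [1, Theorem 1] is
$$
\delta\le\min\Big(\hat\delta,\frac{1-\lambda}{2\sqrt3NC\lambda}\Big),\qquad \hat\delta=\Big(\frac{1-|\sigma_3|}{20+8N}\Big)^N.\tag{4}
$$
Here $\sigma_3$ is the eigenvalue of third largest modulus of $\mathbf W$ at $\delta=0$. The numbers $C>0$ and $\lambda\in(0,1)$ are, by definition, constants with $\|\mathbf W^t-\mathbf P\|_\infty\le C\lambda^t$ for $t\ge1$. We work under either of the following conditions. The first is implied by (4).

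**(A)** For some $C>0$ and $\lambda\in(0,1)$, all entries of $\mathbf W^t-\mathbf P$ have modulus at most $C\lambda^t$ for $t\ge1$, and $\beta:=N\delta C\lambda<1-\lambda$. In this case put $\hat C=\max\{C,1\}$.

**(B)** $\delta\le\delta_0$. In this case put $\lambda=1-\eta\delta/2$ and $\beta=0$. The positive constants $\delta_0,\eta,\hat C$ are constructed in the Appendix and depend only on $\mathbf W_r,\mathbf W_c$.

**Lemma 2.** Under (A) or (B), there are random variables $S_t\ge0$, with $S_{-1}=S_0$ a constant determined by $\mathbf W$, $\phi_0$ and the constants above, such that for $t\ge0$,
$$
e_t\le\hat CS_t,\qquad \Theta_t\le S_{t+1}\le\lambda S_t+\beta S_{t-1}+\Gamma_t .\tag{5}
$$

*Proof:* Case (B) is in the Appendix. In case (A), let
$$
S_{-1}=S_0=\max\{1,(C\lambda)^{-1}\}\sum_j(\|x^j_0\|+\|y^j_0\|),\qquad S_{t+1}=\lambda S_t+\Theta_t ,
$$
so that $S_t=\lambda^tS_0+\sum_{r=0}^{t-1}\lambda^{t-1-r}\Theta_r$. By (2),
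$$
(\mathbf W^k-\mathbf P)\phi_t=(\mathbf W^{k+t}-\mathbf P)\phi_0+\sum_{r=0}^{t-1}(\mathbf W^{k+t-1-r}-\mathbf P)\theta_r .
$$
Taking $k=0$ gives $\|x^j_t-\bar\phi_t\|\le\hat CS_t$, since the entries of $I-\mathbf P$ have modulus at most one. Taking $k=1$ bounds both $\|w^j_t-\bar\phi_t\|$ and $\|y^j_{t+1}\|$ by $C\lambda S_t$. Thus $e_t\le\hat CS_t$. As $\|y^j_0\|\le C\lambda S_{-1}$ too, (3) gives $\Theta_t\le\Gamma_t+\beta S_{t-1}$ for all $t\ge0$. $\square$

**Remark 1.** Condition (4) looks like a smallness requirement on $\delta$, but $C$ and $\lambda$ depend on $\delta$, and in fact it never holds. Take a probability vector $u$ with $u^\top\mathbf W_r=u^\top$, and let $(X_t;Y_t)=\mathbf W^t(0;\mathbf 1)$. Then $X_t\to\mathbf 1$ and $u^\top X_{t+1}=u^\top X_t+\delta u^\top Y_t$. For $t\ge1$, the entries of $Y_t$ have modulus at most $NC\lambda^t$. Hence
$$
1=\delta\sum_{t\ge0}u^\top Y_t\le\delta+\frac{N\delta C\lambda}{1-\lambda}.
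$$
Under (4), the right side is at most $\frac1{28}+\frac1{2\sqrt3}<1$. The same objection applies to the condition in [4], [5], which has $2$ in place of $2\sqrt3$. This is the reason for including (B), which can be met on every strongly connected digraph. We do not claim that $\delta_0\ge\hat\delta$.

From now on, only (5) is needed from (A) or (B). Put
$$
K=\frac{NG}{1-\lambda-\beta},\qquad H_0=\frac{4(S_0+K\gamma_0)}{1-\lambda-\beta}.
$$

**Lemma 3.** There are numbers $\varepsilon_t\ge0$ with $\sum_{t\ge0}\varepsilon_t\le H_0$ such that $\|S_t\|_{L^2}$ and $\|S_{t+1}\|_{L^2}$ are both at most $K\gamma_t+\varepsilon_t$.

*Proof:* Set $\gamma_{-1}=\gamma_0$ and $a_t=\max\{\|S_t\|_{L^2}-K\gamma_t,0\}$. Lemma 1 gives $\|\Gamma_t\|_{L^2}\le(1-\lambda-\beta)K\gamma_t$. Taking $L^2$ norms in (5) and using the monotonicity of $\gamma_t$, we get
$$
a_{t+1}\le\lambda a_t+\beta a_{t-1}+K(\gamma_{t-1}-\gamma_{t+1}).
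$$
The last term telescopes, so for every $n$,
$$
(1-\lambda-\beta)\sum_{t=0}^na_t\le a_0+a_{-1}+2K\gamma_0\le2(S_0+K\gamma_0).
$$
Take $\varepsilon_t=a_t+a_{t+1}$. $\square$

**Theorem 1.** Let Assumptions 1 and 2 hold, together with (A) or (B). Then, for all $i\in\mathcal V$ and $T\ge0$,
$$
\mathbf E[\mathbf R_i(T)]\le N\sqrt p\hat D\sum_{t=0}^T\hat\mu_t+\frac{2N\rho\,\omega_T+H}{\gamma_T}+M\sum_{t=0}^T\gamma_t ,\tag{6}
$$
where $M=\hat CK(K+5N\hat D)+NG^2/2$. The constant $H$ is independent of $T$ and of the smoothing parameters. It depends on the step-sizes only through an upper bound on $\gamma_0$.

*Proof:* Let $V_t=\frac N2\|\bar\phi_t-x^\star_t\|^2$.

**Step 1.** *One round.* Non-expansiveness of $\Pi_\Omega$ gives $\|w^j_t+\theta^j_t-x^\star_t\|^2\le\|w^j_t-\gamma_tg^j_t-x^\star_t\|^2$, that is,
$$
\langle\theta^j_t,w^j_t-x^\star_t\rangle+\tfrac12\|\theta^j_t\|^2\le\gamma_t\langle g^j_t,x^\star_t-w^j_t\rangle+\tfrac12\gamma_t^2\|g^j_t\|^2 .
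$$
Together with (2) and the convexity of the squared norm, this yields
$$
\begin{aligned}
\tfrac N2\|\bar\phi_{t+1}-x^\star_t\|^2-V_t&\le\sum_j\Big(\langle\theta^j_t,\bar\phi_t-x^\star_t\rangle+\tfrac12\|\theta^j_t\|^2\Big)\\
&\le e_t\Theta_t+\sum_j\Big(\gamma_t\langle g^j_t,x^\star_t-w^j_t\rangle+\tfrac12\gamma_t^2\|g^j_t\|^2\Big).
\end{aligned}\tag{7}
$$
Since $\|\bar\phi_{t+1}\|\le\rho+e_{t+1}$, moving the minimizer costs
$$
V_{t+1}-\tfrac N2\|\bar\phi_{t+1}-x^\star_t\|^2=N\Big\langle x^\star_{t+1}-x^\star_t,\frac{x^\star_{t+1}+x^\star_t}2-\bar\phi_{t+1}\Big\rangle\le Nd_t(2\rho+e_{t+1}).\tag{8}
$$
The point $w^j_t$ is bounded and $\mathcal F_t$-measurable, and both $w^j_t$ and $x^i_t$ lie within $2e_t$ of $x^j_t$. So Lemma 1 gives
$$
\mathbf E[\langle g^j_t,x^\star_t-w^j_t\rangle\mid\mathcal F_t]\le f^t_j(x^\star_t)-f^t_j(x^i_t)+4\hat De_t+\sqrt p\hat D\hat\mu_t .
$$
Add (7) and (8), take expectations, and divide by $\gamma_t$:
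$$
\mathbf E[f^t(x^i_t)]-f^t(x^\star_t)\le\frac{\mathbf E[V_t-V_{t+1}]+2N\rho d_t}{\gamma_t}+N\sqrt p\hat D\hat\mu_t+\frac{NG^2}2\gamma_t+r_t,\tag{9}
$$
where $r_t=\gamma_t^{-1}\mathbf E[e_t\Theta_t+4N\hat D\gamma_te_t+Nd_te_{t+1}]$.

**Step 2.** *Summation.* By Lemmas 2 and 3, each of $e_t/\hat C$, $e_{t+1}/\hat C$ and $\Theta_t$ has $L^2$ norm at most $K\gamma_t+\varepsilon_t$. The Cauchy–Schwarz inequality and $d_t\le2\rho$ give
$$
\begin{aligned}
r_t&\le\hat C\Big(K+\frac{\varepsilon_t}{\gamma_t}\Big)\big((K+4N\hat D)\gamma_t+Nd_t+\varepsilon_t\big)\\
&\le\hat CK\big((K+4N\hat D)\gamma_t+Nd_t\big)+\frac{H'\varepsilon_t}{\gamma_T},
\end{aligned}
$$
where $H'=\hat C\big((2K+4N\hat D)\gamma_0+2N\rho+H_0\big)$. Also, $\|\bar\phi_t-x^\star_t\|\le2\rho+e_t$ gives $\mathbf E[V_t]\le H'':=\frac N2\big(2\rho+\hat C(K\gamma_0+H_0)\big)^2$. Hence
$$
\sum_{t=0}^T\frac{\mathbf E[V_t-V_{t+1}]}{\gamma_t}\le\frac{H''}{\gamma_0}+H''\sum_{t=1}^T\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)=\frac{H''}{\gamma_T}.
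$$
If $\omega_T\le\hat D\sum_{t=0}^T\gamma_t$, summing (9) now gives (6) with $H=H'H_0+H''$. Otherwise (6) is immediate, because Lipschitz continuity gives $\mathbf R_i(T)\le2N\rho\hat D(T+1)\le2N\rho\,\omega_T/\gamma_T$. $\square$

**Corollary 1** ([1, Theorem 1])**.** Under (4), with $\hat L_T=\max_j\sqrt p\hat D/\mu^j_T$ and the constants $\mathcal K_1,\dots,\mathcal K_9$ of [1],
$$
\begin{aligned}
\mathbf E[\mathbf R_i(T)]\le{}&\mathcal K_1\sum_{t=0}^T\hat\mu_t+\frac{\mathcal K_2\omega_T+\mathcal K_3}{\gamma_T}+\Big(\frac{\mathcal K_4}{\gamma_T}+\mathcal K_5\hat L_T\Big)\sum_{t=0}^T\gamma_t^2\\
&+(\mathcal K_6\hat L_T+\mathcal K_7)\sum_{t=0}^T\gamma_t+\mathcal K_8\hat L_T+\mathcal K_9 .
\end{aligned}
$$
Moreover, the nonnegative constants $\mathcal K_4,\mathcal K_5,\mathcal K_6,\mathcal K_8,\mathcal K_9$ may be replaced by zero.

*Proof:* Apply Theorem 1 in case (A). In [1], $\mathcal K_1=N\sqrt p\hat D$, $\mathcal K_2=2N\rho$ and $\mathcal K_3\ge N\hat V$, where $\hat V$ is an unspecified constant that we take to be at least $H/N$. The remaining constant satisfies
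$$
\mathcal K_7\ge\frac{\sqrt3\hat CN^2(p+4)^2\hat D^2}{(1-\lambda)(1-\lambda-2\sqrt3\beta)}+\frac{N(p+4)^2\hat D^2}2\ge\frac{\hat CN^2(p+1)(p+6)\hat D^2}{(1-\lambda-\beta)^2}+\frac{NG^2}2\ge M .
$$
The first inequality drops one summand from the definition of $\mathcal K_7$. The second uses $(p+1)(p+6)\le(p+4)^2$ and $(1-\lambda-\beta)^2\ge(1-\lambda)(1-\lambda-2\beta)$. $\square$

**Corollary 2.** In Theorem 1, take $\mu^j_t=(t+1)^{-1/2}$. The step-size $\gamma_t=(t+1)^{-1/2}$ gives $\mathbf E[\mathbf R_i(T)]=\mathcal O((1+\omega_T)\sqrt T)$. If $\omega_T$ is known, the constant step-size $\gamma_t=\sqrt{(1+\omega_T)/(T+1)}$ gives
$$
\mathbf E[\mathbf R_i(T)]=\mathcal O\big(\sqrt{(1+\omega_T)T}\big).
$$

*Proof:* In both cases $\gamma_0\le\sqrt{1+2\rho}$, so $H$ is bounded uniformly in $T$. Substitute into (6) and use $\sum_{t=0}^T(t+1)^{-1/2}\le2\sqrt{T+1}$. $\square$

**Remark 2.** The minimality of $x^\star_t$ was never used. Theorem 1 and Corollary 2 therefore hold for every deterministic comparator sequence in $\Omega$. The tuned rate has the same order in $T$ and $\omega_T$ as the centralized one in [8], although the method of [8] does not need to know $\omega_T$.

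## V. Conclusions

The regret bound of Pang and Hu follows, in a sharper form, from the scalar recursion (5) and the one-round inequality (9). The recursion also holds for all sufficiently small surplus parameters, which gives the method a non-vacuous guarantee on every strongly connected digraph. We have not determined whether the guarantee extends to the whole interval $(0,\hat\delta)$.

## Appendix

### A. Proof of Lemma 2 under (B)

As in the linear analysis of [2], we perturb the double eigenvalue $1$ of $\mathbf W_0$, the matrix $\mathbf W$ at $\delta=0$. We then combine two coupled error inequalities, as is common for push–pull methods [9]. The additional point is that the projection cannot cancel the damping of the slow mode. The constants $c,c',\sigma,\hat C$, and those implied by $\mathcal O(\cdot)$, depend only on $\mathbf W_r,\mathbf W_c$. Assume $\delta\le1/N$.

*Coordinates.* Both weight matrices are primitive. By the Perron–Frobenius theorem [10, Ch. 8], each has $1$ as an algebraically simple eigenvalue and all other eigenvalues in the open unit disc. Moreover, there are positive probability vectors $u,v$ with $u^\top\mathbf W_r=u^\top$ and $\mathbf W_cv=v$. Put
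$$
\mathbf Q=\begin{bmatrix}\mathbf 1\\0\end{bmatrix}\begin{bmatrix}u^\top&0\end{bmatrix}+\begin{bmatrix}0\\v\end{bmatrix}\begin{bmatrix}\mathbf 1^\top-Nu^\top&\mathbf 1^\top\end{bmatrix}.
$$
The two columns and two rows shown are fixed by $\mathbf W_0$ and are biorthogonal. Since $\mathbf W_0$ is block triangular, $\mathbf Q$ is its spectral projector for the eigenvalue $1$, and $\mathbf W_0$ has spectral radius below one on $\ker\mathbf Q$. Choose an inner-product norm $|\cdot|$ on $\ker\mathbf Q$ in which $\mathbf W_0$ contracts by a factor $\sigma<1$. Extend it to matrices by summing squares over the columns. Define
$$
\bar x_t=\sum_ju_jx^j_t,\qquad m_t=N(\bar\phi_t-\bar x_t),\qquad \zeta_t=(I-\mathbf Q)\phi_t,\qquad \Delta_t=\delta|\zeta_t|+\Gamma_t .
$$
The rows of $\zeta_t$ are $x^j_t-\bar x_t$ and $y^j_t-v_jm_t$.

*The projection.* Let $q^j=x^j_{t+1}-\sum_k[\mathbf W_r]_{jk}x^k_t$ and $h^j=\delta y^j_t-\gamma_tg^j_t$. Since $\sum_k[\mathbf W_r]_{jk}x^k_t\in\Omega$, the variational inequality for $\Pi_\Omega$ gives $\langle h^j-q^j,q^j\rangle\ge0$. Equivalently, $\|q^j-\frac12h^j\|\le\frac12\|h^j\|$. As $h^j=\delta v_jm_t+\mathcal O(\Delta_t)$,
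$$
\|q^j-\tfrac12\delta v_jm_t\|\le\tfrac12\delta v_j\|m_t\|+\mathcal O(\Delta_t).\tag{10}
$$

*The two modes.* The iteration reads $\phi_{t+1}=\mathbf W_0\phi_t+(q;-\delta y_t)$. Multiplying by the row $[\mathbf 1^\top-Nu^\top\ \ \mathbf 1^\top]$ gives
$$
\begin{aligned}
m_{t+1}&=m_t+\sum_j\big((1-Nu_j)q^j-\delta y^j_t\big)\\
&=\Big(1-\frac\delta2\sum_jv_j(1+Nu_j)\Big)m_t+\sum_j(1-Nu_j)\big(q^j-\tfrac12\delta v_jm_t\big)+\mathcal O(\Delta_t).
\end{aligned}
$$
The first coefficient is nonnegative because $\delta\le1/N$. Let $\eta=\sum_jv_j\min\{1,Nu_j\}\in(0,1]$. Then (10) and the identity $1+s-|1-s|=2\min\{1,s\}$ give the first inequality below. The second follows by multiplying the iteration by $I-\mathbf Q$ and using (10) again:
$$
\|m_{t+1}\|\le(1-\eta\delta)\|m_t\|+c\Delta_t,\qquad |\zeta_{t+1}|\le\sigma|\zeta_t|+c(\delta\|m_t\|+\Delta_t).
$$
Put $\kappa=\eta/(2c)$, $c'=c(1+\kappa)$, $\lambda=1-\eta\delta/2$ and $U_t=\|m_t\|+\kappa|\zeta_t|$. If $\delta\le\delta_1:=(1-\sigma)/(c'/\kappa+\eta/2)$, then
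$$
U_{t+1}\le\lambda\|m_t\|+(\kappa\sigma+c'\delta)|\zeta_t|+c'\Gamma_t\le\lambda U_t+c'\Gamma_t .
$$

*The majorant.* Define $S_{-1}=S_0=U_0/c'$ and $S_{t+1}=\lambda S_t+\Gamma_t$, so that $U_t\le c'S_t$. The vectors $y^j_t$ and $x^j_t-\bar\phi_t=(x^j_t-\bar x_t)-m_t/N$ are $\mathcal O(U_t)$. By (1), so is $w^j_t-\bar\phi_t$. Hence $e_t$ and all $\|y^j_t\|$ are at most $\hat CS_t$, for some $\hat C\ge1$ independent of $\delta$.

Finally, set $\delta_0=\min\{\delta_1,1/(2N\hat C)\}$. For $\delta\le\delta_0$, inequality (3) and $\lambda\ge\frac12$ give $\Theta_t\le\Gamma_t+\frac12S_t\le S_{t+1}$. This proves (5) with $\beta=0$. $\square$
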